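# Canonical correlation coefficients of high-dimensional non-Gaussian vectors: sharp lower bounds for a finite rank signal in independent noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider two data matrices whose dimensions are proportional to the sample size, with ratios summing to less than one. Each has finitely many signal rows, and its other rows are noise. The signal observations are i.i.d. with finite variance and squared canonical correlations $r_1\ge\dots\ge r_k$. The signal and the two noise matrices are mutually independent. For Gaussian data, Bao, Hu, Pan and Zhou proved that the $i$th squared sample canonical correlation tends to $\gamma(r_i\vee r_c)$, with an explicit function $\gamma$ and threshold $r_c$. We prove that this limit is an asymptotic lower bound whenever the noise matrices have full rank and one of them has exchangeable columns. No moments of the noise are needed, and its coordinates may depend on each other arbitrarily within each matrix. We also bound the threshold. If the noise observations are i.i.d. and satisfy a leverage condition, a signal with $r_i\le r_c$ cannot create an outlier. Without these two extra conditions, the same holds for $r_i\le r_c^2$. An example shows that independence of the noise matrices cannot be weakened to zero correlation.

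**Keywords:** canonical correlation analysis, finite rank perturbation, phase transition, Wachter's law, Alon–Boppana bound.

## 1. Introduction

Canonical correlation analysis (CCA), due to Hotelling [8], measures the dependence between two samples by the angles between their row spaces. Let $X$ and $Y$ be data matrices with $n$ columns, and let $P_X,P_Y$ be the orthogonal projections onto their row spaces. The squared sample canonical correlation coefficients $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $P_XP_YP_X$.

In high dimension these coefficients overestimate strong correlations, and weak correlations do not separate from the noise. Bao, Hu, Pan and Zhou [2] computed both effects for Gaussian vectors. We ask whether some other noise distribution can make either effect smaller.

We write
$$X=\begin{pmatrix}\Xi\\ X^\circ\end{pmatrix},\qquad Y=\begin{pmatrix}\Theta\\ Y^\circ\end{pmatrix}.$$
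The signal matrices $\Xi,\Theta$ are $k\times n$. The noise matrices $X^\circ=(x_1,\dots,x_n)$ and $Y^\circ=(y_1,\dots,y_n)$ are $p\times n$ and $q\times n$. We denote the squared sample canonical correlations of $X^\circ$ and $Y^\circ$ by $\lambda_1^\circ\ge\dots\ge\lambda^\circ_{p\wedge q}$. By the min-max principle, $\lambda_i\ge\lambda_i^\circ$.

**Assumption 1.1** (On the dimensions). The integer $k\ge0$ is fixed, $p/n\to c_1>0$, $q/n\to c_2>0$, and $c_1+c_2<1$.

**Assumption 1.2** (On the signal). The pair $(\Xi,\Theta)$ is independent of the noise. Its columns $(\xi_j,\theta_j)$ are i.i.d. copies of a centered vector $(\xi,\theta)$ whose law does not depend on $n$, with
$$\mathbb E\xi\xi'=\mathbb E\theta\theta'=I_k,\qquad \mathbb E\xi\theta'=\operatorname{diag}(\sqrt{r_1},\dots,\sqrt{r_k}),\qquad r_1\ge\dots\ge r_k .$$
We set $r_i=0$ for $i>k$.

**Assumption 1.3** (On the noise). The matrices $X^\circ$ and $Y^\circ$ are independent and have full row rank with probability tending to one. The columns of $Y^\circ$ are exchangeable.

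The $\lambda_i$ do not change when $X$ and $Y$ are multiplied on the left by invertible matrices. Every centered Gaussian model with a fixed finite list of nonzero canonical correlations can be brought to the above form in this way. For non-Gaussian vectors, independence of the three parts is a genuine assumption.

The sharp bound on the threshold needs one more condition. It says that the leverage of a typical observation stays away from one, even after any other single observation is deleted.

**Assumption 1.4** (On the leverages). Each of $X^\circ$ and $Y^\circ$ has i.i.d. columns, with laws that may depend on $n$. Moreover,
$$\max_{j\ne1}\ x_1'\Big(\sum_{i\ne1,j}x_ix_i'\Big)^{-1}x_1=O_p(1),\tag{1.1}$$
and the same holds for the $y_i$. The quadratic form is read as $+\infty$ if the matrix is singular.

Section 2.2 verifies (1.1) for a large class of laws, including multivariate Cauchy noise.

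### 1.1. The Gaussian case

Set
$$d_\pm=\big(\sqrt{c_1(1-c_2)}\pm\sqrt{c_2(1-c_1)}\big)^2,\qquad r_c=\sqrt{\frac{c_1c_2}{(1-c_1)(1-c_2)}},$$
$$\gamma(r)=r(1-c_1+c_1/r)(1-c_2+c_2/r).$$
On $[r_c,1]$ the function $\gamma$ increases from $d_+$ to $1$. Wachter [13] showed that the null spectrum fills $[d_-,d_+]$. The largest eigenvalues behave as follows.

**Theorem 1.5** (Bao, Hu, Pan and Zhou [2]). *Suppose that Assumptions 1.1–1.3 hold and that the observations are i.i.d. centered Gaussian vectors. Then, for each fixed $i$, almost surely $\lambda_i^\circ\to d_+$ and $\lambda_i\to\gamma(r_i\vee r_c)$.*

Ma and Yang [12] obtained the same transition for noise with independent coordinates under a moment condition, and Yang [14] found the fluctuations of the outliers. Bykhovskaya and Gorin [4] treated noise whose first four moments are Gaussian. They also allowed more general noise, for which the outliers are described in terms of the noise spectrum. Kunisky [11] gave general sufficient conditions for a product of projections to follow Wachter's law.

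For Gaussian data, Johnstone and Onatski [9] showed that the sample canonical correlations cannot consistently detect a single spike below $r_c$. When the marginal covariances are the identity, Du, Hu and Lepsveridze [5] reach the smaller threshold $\sqrt{c_1c_2}$ with a different statistic. Here we keep the statistic and vary the distribution.

### 1.2. General noise

Under our assumptions Theorem 1.5 is false in general, and even $\lambda_1^\circ\to1$ is possible (Example 2.2). Our main results show that it can fail in only one direction.

**Theorem 1.6** (Limits). *Under Assumptions 1.1–1.3, for each fixed $i\ge1$ and $\varepsilon>0$,*
$$\mathbb P\big(\lambda_i\ge\gamma(r_i\vee r_c)-\varepsilon\big)\to1 .$$

**Theorem 1.7** (Threshold). *Suppose that Assumptions 1.1–1.3 hold. Put $r_*=r_c$ if Assumption 1.4 also holds, and $r_*=r_c^2$ otherwise. Let $k_*=\#\{i:r_i>r_*\}$. Then, for each fixed $j\ge1$ and $\varepsilon>0$,*
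$$\mathbb P\big(\lambda_{k_*+j}\le\lambda_j^\circ+\varepsilon\big)\to1 .$$
*In particular, if $r_1\le r_*$, then $\lambda_j-\lambda_j^\circ\to0$ in probability.*

By Theorem 1.5, the constants $d_+$, $\gamma(r_i)$ and $r_c$ are optimal. Thus, among all models satisfying Assumptions 1.1–1.4, Gaussian noise minimizes at once the largest spurious correlation, the inflation of each outlier, and the threshold. We do not know whether $r_*=r_c$ is valid without Assumption 1.4.

**Remark 1.8.** For $k=0$, Theorem 1.6 is a bound of Alon–Boppana type for two arbitrary subspaces, one of them randomly permuted. For subspaces spanned by the indicators of two partitions, each into classes of equal size, $d_+$ corresponds to the bound of Feng and Li [6] for biregular graphs. Haikin, Zamir and Gavish [7] proved a related inequality: the moments of order at most four of a random subframe of a unit-norm frame are at least the corresponding Wachter moments.

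We briefly describe the proofs. Let $v$ be the transform of the limiting noise spectrum defined in (3.4). In the Gaussian case it solves
$$(v+c_1)(v+c_2)=zv(1+v),\tag{1.2}$$
which is the quadratic equation used in [2, Section 5], with $v=-s$.

For general noise there is no closed equation for $v$. We represent $v$ through two independent random variables, and a correlation inequality then turns (1.2) into an inequality. So $v$ lies between the two roots, which gives Theorem 1.6. For the sharp threshold we show that $v$ lies below the midpoint of the roots. This follows from a second correlation inequality and a positivity property of the interaction between two i.i.d. observations.

### 1.3. Organization and notations

Section 2 contains applications and examples, and Section 3 collects preliminaries. Section 4 counts the outliers in terms of $v$. Theorems 1.6 and 1.7 are proved in Sections 5 and 6, from two lemmas that are established in Sections 7 and 8. A moment estimate is proved in Appendix A.

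A prime denotes the transpose, without complex conjugation. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Hilbert–Schmidt norm, and $\mathbb E[f;\mathcal E]=\mathbb E[f1_{\mathcal E}]$. The positive constants $C,c$ do not depend on $n$.

## 2. Applications and examples

### 2.1. Estimating the population coefficients

For $z\in[d_+,1]$, the equation $\gamma(r)=z$ has two roots $\phi_-(z)\le r_c\le\phi_+(z)$, whose product is $r_c^2$. The estimator of $r_i$ proposed in [2, Section 2.3] is $\phi_+(\lambda_i)$, and the smaller root is discarded there. For general noise both roots have a meaning. Define also
$$\psi(z)=\frac{\big((1-2c_1)z+c_1-c_2\big)\big((1-2c_2)z+c_2-c_1\big)}{z\,(2-c_1-c_2-z)^2}.$$

**Corollary 2.1.** *Suppose that Assumptions 1.1–1.3 hold. Fix $i$ and $\varepsilon>0$, and put $z_i=\lambda_i\vee d_+$. With probability tending to one,*

*(i) $r_i\le\phi_+(z_i)+\varepsilon$;*

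*(ii) if $\lambda_i>\lambda_1^\circ+\varepsilon$, then $r_i\ge\phi_-(z_i)-\varepsilon$.*

*Under Assumption 1.4, $\phi_-$ can be replaced by $\psi$ in (ii).*

The proof is in Section 6. For instance, let $c_1=0.1$ and $c_2=0.2$. An outlier at $0.66$ corresponds to $r_i=0.5$ for Gaussian noise. Under Assumptions 1.1–1.4, it asymptotically places $r_i$ in $[0.29,0.5]$.

### 2.2. The leverage condition

Suppose that $x_1=\tau(x^*+g)$, where $g$ is a standard Gaussian vector independent of $(\tau,x^*)$. Assume that $\|x^*\|^2=O_p(n)$ and that the scalar $\tau$ has a fixed law with $\mathbb P(\tau\ne0)>c_1$. Then (1.1) holds.

To see this, choose $\tau_0,\delta>0$ with $(1-\delta)\mathbb P(|\tau|\ge\tau_0)>c_1$. Split $\{2,\dots,n\}$ into a bounded number of blocks of size at most $\delta n$. The form in (1.1) increases if we delete the whole block containing $j$, delete every observation with $|\tau_i|<\tau_0$, and replace the remaining $\tau_i$, $i\ne1$, by $\tau_0$.

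With probability tending to one, $m\ge p+cn$ observations remain for each block. Let $M$ be the sum of their outer products and let $u$ be a unit vector. Given the $(\tau_i,x_i^*)$, the variable $(\tau_0^2u'M^{-1}u)^{-1}$ is a mixture of noncentral $\chi^2_{m-p+1}$ variables. Hence the conditional mean of $x_1'M^{-1}x_1$ is at most $\|x_1\|^2/(\tau_0^2(m-p-1))=O_p(1)$.

### 2.3. Two examples

In both examples, $g_j$ and $\tilde g_j$ are independent standard Gaussian vectors.

**Example 2.2** (There is no matching upper bound). Let $x_j=\tau_jg_j$ and $y_j=\tilde\tau_j\tilde g_j$, with independent Bernoulli factors of means $t_1>c_1$ and $t_2>c_2$. Assumptions 1.3 and 1.4 hold. Both row spaces lie in a coordinate subspace of dimension $(t_1+t_2-t_1t_2+o_p(1))n$. If $t_1,t_2$ are close to $c_1,c_2$, this is less than $p+q$. The row spaces then intersect, so $\lambda_1^\circ=1$ with probability tending to one.

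**Example 2.3** (Zero correlation is not enough). Let $k=1$ and $0<r_1<1$. Take $x_j=\tau_jg_j$ and $y_j=(1-\tau_j)\tilde g_j$, with i.i.d. Bernoulli $\tau_j$ of mean in $(c_1,1-c_2)$. The noise vectors are uncorrelated, and all our assumptions hold except independence of $X^\circ$ and $Y^\circ$.

Here every $\lambda_j^\circ$ is zero. Lemma 4.1 below applies with $v=0$ and
$$h(z)=\frac{\big((1-c_1)z-c_2\big)\big((1-c_2)z-c_1\big)}{z(1-c_1-c_2)^2}.$$
This function increases from $0$ to $1$ between its larger zero and $z=1$. Therefore $\lambda_1\to h^{-1}(r_1)$ in probability, and $h(\lambda_1)$ is consistent for every $r_1\in(0,1)$. There is no threshold.

In the notation of Section 5, $w=v_-+v_+>v_+$ on $[d_+,1)$, so $h>\phi_+$ there. Hence $h^{-1}(r_1)<\gamma(r_1\vee r_c)$. The conclusions of both main theorems fail.

## 3. Preliminaries

We use the following law of large numbers. Let $(\alpha_j,\beta_j)_{j\le n}$ be i.i.d. centered square integrable pairs with a fixed law. If the matrices $M_n$ are independent of them and $\|M_n\|\le C$, then
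$$n^{-1}\big(\alpha'M_n\beta-\mathbb E[\alpha_1\beta_1]\operatorname{tr}M_n\big)\to0\quad\text{in probability}.\tag{3.1}$$
For bounded variables the variance is $O(1/n)$, and truncation in $L^2$ gives the general case.

**Two reductions.** It suffices to study two noise models.

* **(P)** The matrices $X^\circ,Y^\circ$ arise from deterministic full rank matrices by two independent uniform permutations of the columns.
* **(I)** Assumptions 1.3 and 1.4 hold, and $x_1,y_1$ have densities.

Indeed, under Assumptions 1.2 and 1.3, permuting the columns of the two noise matrices independently does not change the joint law of the $\lambda_j$ and $\lambda_j^\circ$. We condition on the unpermuted matrices and take a worst-case sequence. This reduces the statements that do not use Assumption 1.4 to (P).

Under Assumption 1.4, add independent Gaussian variables of variance $\delta_n$ to the noise entries. By (3.1), $X$ and $Y$ have full rank with probability tending to one. The eigenvalues and the forms in (1.1) are continuous at full rank matrices. They therefore change by $o_p(1)$ if $\delta_n\to0$ fast enough, which gives (I).

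**Linearization.** Define
$$Z_i=\begin{pmatrix}x_i&0\\0&y_i\end{pmatrix},\qquad \sigma=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad J=J(\zeta)=\zeta I_2-\sigma,$$
$$S=\sum_iZ_iZ_i',\qquad U_i=S^{-1/2}Z_i,\qquad K=\sum_iU_i\sigma U_i',\qquad H(\zeta)=\sum_iZ_iJZ_i'.$$
In products with larger matrices, $\sigma$ and $J$ act block-diagonally.

We have $\sum_iU_iU_i'=I$ and $H=S^{1/2}(\zeta-K)S^{1/2}$. The nonzero eigenvalues of $K$ are the nonzero numbers $\pm\sqrt{\lambda_j^\circ}$. So, for $\rho>0$, the matrix $H(\rho)$ has exactly $\#\{j:\lambda_j^\circ>\rho^2\}$ negative eigenvalues. Let $\mathbf G$ be the $2n\times2n$ matrix with blocks
$$G_{ij}(\zeta)=Z_i'H^{-1}Z_j=U_i'(\zeta-K)^{-1}U_j.\tag{3.2}$$
Put $\nu_n=n^{-1}\sum_j\delta_{\lambda_j^\circ}$. The singular value decomposition of the off-diagonal block of $K$ gives
$$\frac1n\sum_iG_{ii}(\zeta)=\begin{pmatrix}(v_n+p/n)/\zeta&v_n\\ v_n&(v_n+q/n)/\zeta\end{pmatrix},\qquad v_n=\int\frac{\lambda\,d\nu_n(\lambda)}{\zeta^2-\lambda}.\tag{3.3}$$

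**Concentration.** Replacing one observation, or exchanging two columns of one noise matrix, changes $H$ and $\mathbf G$ by matrices of bounded rank. The distribution function of $\nu_n$ therefore changes by $O(1/n)$. The same is true when an observation is deleted.

Since $\|\mathbf G\|\le|\operatorname{Im}\zeta|^{-1}$, the change in $\mathbf G$ has bounded trace norm. Hence $n^{-1}\sum_if(G_{ii})$ changes by $O(1/n)$ whenever $f$ is a bounded Lipschitz function of the values at finitely many nonreal points. By the bounded differences inequality, for independent variables or for uniform permutations, all these averages have variance $O(1/n)$.

Our claims may be checked along subsequences. We can thus assume that $\nu_n$ converges weakly, in probability, to a deterministic measure $\nu$. Put
$$d_\nu=\max\operatorname{supp}\nu,\qquad v(z)=\int\frac{\lambda}{z-\lambda}\,d\nu(\lambda)\quad(z>d_\nu).\tag{3.4}$$
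Then $\lambda_j^\circ\ge d_\nu-o_p(1)$ for each fixed $j$.

Finally, we need a correlation inequality. It is an instance of the composition formula of total positivity [10].

**Lemma 3.1.** *Let $a,b$ be independent, bounded and nonnegative, with $ab\le1-c$. For continuous $f,g$ and $m>0$, write*
$$\langle f,g\rangle_m=\mathbb E\,\frac{f(a)g(b)}{(1-ab)^m}.$$
*Suppose that $\Delta(s,t)=f(s)g(t)-f(t)g(s)$ is nonnegative for all $s\le t$ in an interval containing the values of $a$ and $b$. Then*
$$\langle f,f\rangle_m\langle g,g\rangle_m\ge\langle f,g\rangle_m\langle g,f\rangle_m .$$

*Proof.* Let $(\tilde a,\tilde b)$ be an independent copy of $(a,b)$, and put $W(s,t)=(1-st)^{-m}$. Four times the difference of the two sides equals
$$\mathbb E\Big[\Delta(a,\tilde a)\Delta(b,\tilde b)\big(W(a,b)W(\tilde a,\tilde b)-W(a,\tilde b)W(\tilde a,b)\big)\Big].$$
The integrand is nonnegative because
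$$(1-a\tilde b)(1-\tilde ab)-(1-ab)(1-\tilde a\tilde b)=(\tilde a-a)(\tilde b-b).\qquad\square$$

## 4. Counting the outliers

For $d_\nu<z<1$, set
$$w(z)=\frac{z-c_1-c_2}{1-z}-v(z),\qquad R_z(t)=\frac{(t+c_1)(t+c_2)}{z(1+t)^2},\qquad h(z)=R_z(w(z)).$$
The next lemma is a counting version of the outlier equations in [2, 4]. It does not use independence between the two noise matrices.

**Lemma 4.1.** *Suppose that Assumptions 1.1 and 1.2 hold, that the noise has full rank with probability tending to one, and that $\nu_n\to\nu$ in probability. Fix $\delta>0$ and $z\in(d_\nu,1)$ with $w(z)>-(c_1\wedge c_2)$. With probability tending to one, either some $\lambda_j^\circ$ lies in $(z-\delta,z+\delta)$, or*
$$\#\{i:r_i>h(z)\}\le\#\{j:\lambda_j>z\}-\#\{j:\lambda_j^\circ>z\}\le\#\{i:r_i\ge h(z)\}.\tag{4.1}$$

*Proof.* Let $\rho=\sqrt z$. We work on the event that $(z-\delta,z+\delta)$ contains no $\lambda_j^\circ$, where $\|\mathbf G(\rho)\|\le C$. Let $Z_s$ be the $2k\times2n$ matrix whose $j$th block is $\operatorname{diag}(\xi_j,\theta_j)$.

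Form the analogue of $H(\rho)$ for the full data. By additivity of inertia, the middle term of (4.1) is the number of negative eigenvalues of the Schur complement $Z_s(J-J\mathbf GJ)Z_s'$. By (3.3),
$$\frac1n\sum_i(J-JG_{ii}J)=(1-z)\begin{pmatrix}(w+c_1)/\rho&-(1+w)\\-(1+w)&(w+c_2)/\rho\end{pmatrix}+o_p(1).$$
By (3.1), the Schur complement divided by $n(1-z)$ converges, after reordering, to
$$\bigoplus_{i=1}^k\begin{pmatrix}(w+c_1)/\rho&-\sqrt{r_i}(1+w)\\-\sqrt{r_i}(1+w)&(w+c_2)/\rho\end{pmatrix}.$$
The $i$th block has positive diagonal entries and determinant $(1+w)^2(h(z)-r_i)$. This proves (4.1). $\square$

## 5. Limits

In this section we prove Theorem 1.6. The main input is the following representation, whose proof is postponed to Section 7.

**Lemma 5.1.** *In either model (P) or (I), along a subsequence, $G_{11}(\cdot)$ converges in law off the real axis to*
$$G=\frac1{1-ab}\begin{pmatrix}a&ab\\ab&b\end{pmatrix}.\tag{5.1}$$
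*Here $a(\zeta)$ and $b(\zeta)$ are the transforms $\int(\zeta-t)^{-1}d\mu(t)$ of two independent random measures on $[-\sqrt{d_\nu},\sqrt{d_\nu}]$, each of mass at most one. For each real $\rho>\sqrt{d_\nu}$ there is $c>0$ such that $a(\rho)b(\rho)\le1-c$ almost surely.*

Fix $z>d_\nu$ and evaluate $a,b$ at $\rho=\sqrt z$. They are then bounded and nonnegative. Comparing (5.1) with (3.3), we get
$$\mathbb E\frac{ab}{1-ab}=v,\quad \mathbb E\frac1{1-ab}=1+v,\quad \mathbb E\frac a{1-ab}=\frac{v+c_1}\rho,\quad \mathbb E\frac b{1-ab}=\frac{v+c_2}\rho.\tag{5.2}$$

**Proposition 5.2.** *In either model, $d_\nu\ge d_+$. For $d_\nu<z<1$ we have $w(z)>0$ and*
$$\phi_-(z)\le h(z)\le\phi_+(z).$$

*Proof.* If $d_\nu=1$ there is nothing to prove, so let $z\in(d_\nu,1)$. Apply Lemma 3.1 with $f(t)=1$, $g(t)=t$ and $m=1$. By (5.2), $(v+c_1)(v+c_2)\le zv(1+v)$, that is,
$$(1-z)v^2-(z-c_1-c_2)v+c_1c_2\le0.\tag{5.3}$$
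Since $v\ge0$, this forces $z>c_1+c_2>d_-$. The discriminant is $(z-d_-)(z-d_+)$ and must be nonnegative, so $z\ge d_+$. Letting $z\downarrow d_\nu$ gives $d_\nu\ge d_+$.

Let $0<v_-\le v_+$ be the roots of the quadratic in (5.3). Then $v\in[v_-,v_+]$, and so $w=v_-+v_+-v\in[v_-,v_+]$.

The roots solve (1.2), whence $R_z(v_\pm)=v_\pm/(1+v_\pm)$. The substitution $v=r/(1-r)$ turns (1.2) into $\gamma(r)=z$. Therefore $R_z(v_\pm)=\phi_\pm(z)$. Since $R_z$ is increasing on $[0,\infty)$, the claim follows. $\square$

*Proof of Theorem 1.6.* Put $\gamma_i=\gamma(r_i\vee r_c)$. If $d_\nu\ge\gamma_i$, the claim follows from $\lambda_i\ge\lambda_i^\circ\ge d_\nu-o_p(1)$.

Otherwise $\gamma_i>d_\nu\ge d_+$, so $r_i>r_c$. Choose $i$ disjoint intervals $(z_l-\delta,z_l+\delta)$ inside $(d_\nu\vee(\gamma_i-\varepsilon),\gamma_i)$. If each of them contains a noise eigenvalue, then $\lambda_i\ge\lambda_i^\circ>\gamma_i-\varepsilon$.

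If the $l$th interval contains none, we apply Lemma 4.1 at $z_l$. Since $h(z_l)\le\phi_+(z_l)<r_i$, it gives $\lambda_i>z_l$ outside an event of vanishing probability. $\square$

## 6. The threshold

Inequality (5.3) does not distinguish between the two roots. The next lemma, proved in Section 8, supplies the missing information. Fix $z\in(d_\nu,1)$, let $\rho=\sqrt z$, and put
$$f(t)=\rho-t,\qquad g(t)=t(1-\rho t).$$

**Lemma 6.1.** *In model (I), $a(\rho),b(\rho)<1/\rho$ almost surely. Moreover, for all real $s_1,s_2$,*
$$Q:=s_1^2\langle g,f\rangle_2-2s_1s_2\langle g,g\rangle_2+s_2^2\langle f,g\rangle_2\ge0 .$$

**Proposition 6.2.** *In model (I), $h(z)\ge\psi(z)>r_c$ for all $z\in(d_\nu,1)$.*

*Proof.* We have
$$f(s)g(t)-f(t)g(s)=\rho(t-s)\big[(1-\rho s)(1-\rho t)+(1-\rho^2)st\big],$$
which is nonnegative for $0\le s\le t\le1/\rho$. Lemmas 3.1 and 6.1 therefore give
$$\langle f,f\rangle_2\langle g,g\rangle_2\ge\langle f,g\rangle_2\langle g,f\rangle_2\ge\langle g,g\rangle_2^2 .$$
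By (5.2), each of $a$ and $b$ is positive with positive probability. They are independent and less than $1/\rho$, so $\langle g,g\rangle_2>0$. Hence $\langle f,f\rangle_2\ge\langle g,g\rangle_2$.

Now
$$f(a)f(b)-g(a)g(b)=\rho(1-ab)\big(\rho(1+ab)-a-b\big).$$
Together with (5.2), this yields
$$0\le\langle f,f\rangle_2-\langle g,g\rangle_2=z-c_1-c_2-2(1-z)v .$$
Thus $w\ge t_z:=(z-c_1-c_2)/(2(1-z))$, and $h(z)\ge R_z(t_z)=\psi(z)$.

The midpoint $t_z$ increases with $z$, and
$$\psi(z)=\frac{1+2t_z}{1+t_z}\Big(\frac{1+t_z}{t_z+c_1}+\frac{1+t_z}{t_z+c_2}\Big)^{-1}$$
increases strictly with $t_z$. At $z=d_+$ we have $t_z=v_\pm$, so $\psi(d_+)=r_c$. Since $z>d_\nu\ge d_+$, the proof is complete. $\square$

*Proof of Theorem 1.7.* On $(d_\nu,1)$ we have $h>r_*$. In model (I) this is Proposition 6.2. In model (P) it follows from $h\ge\phi_-=r_c^2/\phi_+>r_c^2$. So the right side of (4.1) is at most $k_*$.

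Let $\delta=\varepsilon/(8j)$. With probability tending to one, $\lambda_j^\circ>d_\nu-\varepsilon/4$ and the conclusion of Lemma 4.1 holds at every point of the finite grid $2\delta\mathbb Z\cap(d_\nu,1)$. Suppose in addition that $\lambda_{k_*+j}>\lambda_j^\circ+\varepsilon$.

The interval $(\lambda_j^\circ+\varepsilon/4,\lambda_j^\circ+\varepsilon)$ then lies in $(d_\nu,1)$ and contains at least $j$ grid points. At most $j-1$ noise eigenvalues exceed $\lambda_j^\circ$. So one of these grid points, $z$, is at distance at least $\delta$ from all noise eigenvalues. By (4.1), at most $k_*+j-1$ of the $\lambda_l$ exceed $z$. This contradicts $\lambda_{k_*+j}>z$. $\square$

*Proof of Corollary 2.1.* Part (i) follows from Theorem 1.6, because $\phi_+$ is continuous and increasing.

For (ii), take a fine fixed grid, and let $z$ be its last point strictly below $\lambda_i$. On the event in (ii) we have $z>\lambda_1^\circ+\varepsilon/2$. Outside an event of vanishing probability, $z>d_\nu$ and (4.1) gives $r_i\ge h(z)$. Now use Proposition 5.2 or 6.2, and the uniform continuity of $\phi_-$ and $\psi$ on $[d_+,1]$. $\square$

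## 7. Proof of Lemma 5.1

Formula (5.1) is a cavity formula, of the kind used for sparse random graphs in [3]. It is also related to the asymptotic freeness over the diagonal of permutation invariant matrices [1]. We derive it directly, since we need the independence of $a$ and $b$.

Let $U=(U_1,U_2)$ and $K^-=\sum_{i\ge3}U_i\sigma U_i'$, so that $\|K^-\|\le1$. Define the $4\times4$ matrices
$$\mathcal G=U'(\zeta-K)^{-1}U,\qquad \mathcal B=U'(\zeta-K^-)^{-1}U .$$
The resolvent identity gives
$$(I-\mathcal B\sigma)(I+\mathcal G\sigma)=I.\tag{7.1}$$
Both matrices are transforms of positive semidefinite matrix-valued measures on $[-1,1]$ with total mass at most $I$. These measures form a compact set. We pass to a subsequence along which the pair converges in law, and keep the same symbols for the limits. Identity (7.1) persists.

We have $\sum_j\|G_{1j}\|_2^2\le2|\operatorname{Im}\zeta|^{-2}$. By exchangeability, $\mathbb E\|G_{12}\|_2^2=O(1/n)$. So the limiting $\mathcal G$ is block diagonal, and by (7.1) so is $\mathcal B$. The two diagonal blocks of $\mathcal G$ are independent, by exchangeability and the concentration in Section 3. The same then holds for $\mathcal B$.

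Now exchange $y_1$ and $y_2$. This preserves the law of the data, leaves $S$ and $K^-$ unchanged, and exchanges the second and fourth columns of $U$. The $(1,2)$ and $(3,4)$ entries of $\mathcal B$ thus have the laws of its $(1,4)$ and $(3,2)$ entries, which vanish in the limit. Therefore
$$\mathcal B=\operatorname{diag}(a,b,\tilde a,\tilde b).$$
The same symmetry shows that $(a,b)$ has the law of $(a,\tilde b)$. Hence $a$ and $b$ are independent, and (7.1) gives (5.1).

Let $\rho_0=\sqrt{d_\nu}$. The expected trace of the measure associated with $G_{11}$ is $1/n$ times the expected counting measure of the spectrum of $K$. So the measure associated with $G$ is almost surely supported in $[-\rho_0,\rho_0]$.

If $b\equiv0$, then $a$ is the upper left entry of $G$, and its measure is supported there too. Otherwise let $G_y\not\equiv0$ be the lower right entry. Then $1/G_y=1/b-a$, and for $\operatorname{Im}\zeta>0$,
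$$0\le-\operatorname{Im}a\le\operatorname{Im}(1/G_y).$$
On $\mathbb R\setminus[-\rho_0,\rho_0]$, the function $G_y$ is analytic, real and nonzero. By Stieltjes inversion, the measure of $a$ has no mass there. The same argument applies to $b$.

Finally, $(1-ab)^{-1}$ equals one plus the off-diagonal entry of $G$. At $\rho>\rho_0$ its modulus is therefore at most $1+(\rho-\rho_0)^{-1}$. Since $ab\to0$ as $\rho\to\infty$, continuity gives the last assertion. $\square$

## 8. Proof of Lemma 6.1

We first express $Q$ as the limit of $n$ times an expected interaction between observations 1 and 2. These two observations are i.i.d. given the others, which will make each term in an expansion of the interaction nonnegative. Some care is needed because $o(n)$ noise eigenvalues may lie above $d_\nu$.

Let $\mathcal F$ be generated by $Z_3,\dots,Z_n$. Let $S_0,K_0$ be the matrices $S,K$ computed from these $n-2$ observations. Put $V_i=S_0^{-1/2}Z_i$ for $i=1,2$, and $V=(V_1,V_2)$. Given $\mathcal F$, the four columns of $V$ are independent, and $V_1,V_2$ have the same law. Let $\hat V_i$ be obtained from $V_i$ by replacing each column $u$ by $u/(1+\|u\|^2)$. The following estimates are proved in Appendix A.

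**Lemma 8.1.** *Let $M$ be an $\mathcal F$-measurable complex matrix with $\|M\|\le1$.*

*(i) If the event $\mathcal E$ is determined by $\mathcal F$ and $Z_1$, then*
$$n\mathbb E\big[\|\hat V_1'M\hat V_2\|_2^2;\mathcal E\big]\le C\big(\mathbb E[\|\hat V_1'M\|_2^2;\mathcal E]\big)^{1/2}.$$

*(ii) If $\omega,\tilde\omega$ are two different entries of $\hat V_1'M\hat V_2$, then $n\mathbb E|\omega\tilde\omega|^2\le Cn^{-2/3}$.*

*(iii) If $\Pi$ is an $\mathcal F$-measurable orthogonal projection, then $\mathbb E\|\Pi\hat V_1\|_2^2\le C(\mathbb E\operatorname{rank}\Pi/n)^{1/2}$.*

### 8.1. Two identities

Let $\Lambda=\operatorname{diag}(s_1,s_2)$ and $A=(J\Lambda+\Lambda J)/2$. Define
$$\mathcal K=\operatorname{tr}(AG_{12}AG_{21}).$$
Since $\sum_jZ_jJ\Lambda Z_j'=H\operatorname{diag}(s_1I_p,s_2I_q)$, formula (3.2) gives $\sum_jG_{1j}J\Lambda G_{j1}=\Lambda G_{11}$. Multiply by $A$ and take the trace. The matrix $G_{j1}AG_{1j}$ is symmetric, so $J\Lambda$ may be replaced by $A$ in each term. Thus
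$$(n-1)\mathbb E\mathcal K=\mathbb E\operatorname{tr}\big(A(I-G_{11}J)\Lambda G_{11}\big).\tag{8.1}$$

For the limit (5.1) at $\zeta=\rho$, put $O=(1-ab)^{-1}\begin{pmatrix}1&a\\b&1\end{pmatrix}$. Then $G=\operatorname{diag}(a,b)O'$ and $I-GJ=O\operatorname{diag}(1-\rho a,1-\rho b)$. The diagonal entries of $(1-ab)^2O'AO$ are $s_1f(b)-s_2g(b)$ and $s_2f(a)-s_1g(a)$. Consequently,
$$\mathbb E\operatorname{tr}\big(A(I-GJ)\Lambda G\big)=Q.\tag{8.2}$$

Next, write
$$\mathcal T=V'(\zeta-K_0)^{-1}V=\begin{pmatrix}T_1&\Gamma\\\Gamma'&T_2\end{pmatrix}.$$
Let $G^{[i]}$ be the block $G_{ii}$ computed from observations $i,3,\dots,n$. For nonreal $\zeta$, with the finite-$n$ matrices $\mathcal G,\mathcal B$ of Section 7, the resolvent identity gives
$$(I+\mathcal TJ)^{-1}=I-\mathcal GJ,\qquad(I+T_iJ)^{-1}=I-G^{[i]}J,\qquad\mathcal B=(I+\zeta\mathcal T)^{-1}\mathcal T.\tag{8.3}$$
Define the symmetric matrices $N_i=J(I+T_iJ)^{-1}$ and $F_i=N_iJ^{-1}AJ^{-1}N_i$, and let
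$$\Omega=\Gamma(I-N_2\Gamma'N_1\Gamma)^{-1}.$$
Block inversion of $J^{-1}+\mathcal T$ yields
$$G_{12}=J^{-1}N_1\Omega N_2J^{-1},\qquad\mathcal K=\operatorname{tr}(F_1\Omega F_2\Omega'),\tag{8.4}$$
$$\mathfrak d:=\det(I-N_2\Gamma'N_1\Gamma)=\frac{\det(I+\mathcal TJ)}{\det(I+T_1J)\det(I+T_2J)}.\tag{8.5}$$

### 8.2. Passage to the real axis

Fix $\rho_1\in(\sqrt{d_\nu},\rho)$. Let $\Pi$ be the spectral projection of $K_0$ for the complement of $[-\rho_1,\rho_1]$. Then $\mathbb E\operatorname{rank}\Pi=o(n)$. By the *outer mass* of $G_{ii}$ or $G^{[i]}$ we mean the trace of its associated measure outside $[-\rho_1,\rho_1]$.

Let $\mu_i^*$ be the outer mass of $G_{ii}$. Let $\mu_i$ be the outer mass of $G^{[i]}$ plus $\|\Pi\hat V_i\|_2^2$. By exchangeability and Lemma 8.1(iii), there are positive $\epsilon_n\to0$ with $\mathbb E\mu_i,\mathbb E\mu_i^*\le\epsilon_n^2$.

From now on $\zeta=\rho+\mathrm i\eta$, where $\eta=\eta_n\downarrow0$ slowly. Specifically, we require that $\epsilon_n\eta^{-m}\to0$ for every $m$, and that $G_{11}(\zeta)$ and $\mathcal B(\zeta)$ converge in law to the values at $\rho$ of their limits in Section 7.

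For a fixed $L>1$, define the events
$$\mathcal L_i=\{\|V_i\|_2^2\le L\},\qquad\mathcal L=\mathcal L_1\cap\mathcal L_2,\qquad\mathcal C_i=\mathcal L_i\cap\{\mu_i\le\epsilon_n\},$$
$$\mathcal A=\mathcal C_1\cap\mathcal C_2\cap\{\mu_1^*\vee\mu_2^*\le\epsilon_n\}.$$
Note that $\mathcal C_i$ is determined by $\mathcal F$ and $Z_i$.

*Step 1: restriction to $\mathcal L$.* By (3.2),
$$\sum_j\|G_{1j}(\zeta)\|_2^2\le2(\rho-\rho_1)^{-2}+\mu_1^*\eta^{-2}.$$
In particular $\|G_{11}\|^2$ is uniformly integrable. So (8.1) and (8.2) give $n\mathbb E\mathcal K\to Q$. Also, for any event $\mathcal E$ that is symmetric in observations $2,\dots,n$,
$$n\mathbb E[\|G_{12}\|_2^2;\mathcal E]\le C\,\mathbb P(\mathcal E)+C\epsilon_n^2\eta^{-2}.\tag{8.6}$$

On $\mathcal L_1^c$, one of the two maxima in Assumption 1.4 exceeds $L/2$. That event is symmetric in observations $2,\dots,n$. Its probability is at most $\delta_L+o(1)$, where $\delta_L\to0$ as $L\to\infty$. The same reasoning applies to $\mathcal L_2^c$. Hence
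$$\limsup_n\big|Q-n\mathbb E[\mathcal K;\mathcal L]\big|\le C\delta_L,\tag{8.7}$$
with $C$ independent of $L$. In the remaining steps, constants may depend on $L$.

*Step 2: restriction to $\mathcal A$.* On $\mathcal L$, the matrices $I+\mathcal TJ$ and $I+T_iJ$ are $O(\eta^{-1})$. By (8.3), so are their inverses. By (8.4) and (8.5), each of $\|G_{12}\|$ and $\|\Gamma\|$ is then at most $C\eta^{-C}$ times the other.

Apply Lemma 8.1(i) to the event $\{\mu_i>\epsilon_n\}$, and (8.6) to $\{\mu_i^*>\epsilon_n\}$, exchanging the roles of 1 and 2 when $i=2$. Each of these events has probability at most $\epsilon_n$. We obtain
$$n\mathbb E\big[\|G_{12}\|^2+\|\Gamma\|^2;\mathcal L\setminus\mathcal A\big]\le C\epsilon_n^{1/2}\eta^{-C}\to0.\tag{8.8}$$

*Step 3: truncation of the resolvent.* For real $t\in[\rho,2]$, let $M(t)$ equal $(t-K_0)^{-1}$ on the kernel of $\Pi$ and zero on its range. This matrix is positive semidefinite and uniformly bounded. Put $\mathcal T^\flat(t)=V'M(t)V$. On the other symbols, $\flat$ means that they are computed from $\mathcal T^\flat(\rho)$ and $J(\rho)$.

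Apply Lemma 8.1(i) to $M(\rho)$, and to $(\zeta-K_0)^{-1}-M(\rho)$ separately on the kernel and the range of $\Pi$. This gives
$$n\mathbb E[\|\Gamma^\flat\|^2;\mathcal L]\le C,\qquad n\mathbb E[\|\Gamma-\Gamma^\flat\|^2;\mathcal L]\le C(\eta^2+\epsilon_n\eta^{-2})\to0.\tag{8.9}$$

On $\mathcal A$, uniformly in $t\in[\rho,2]$, we have $\mathcal T(t+\mathrm i\eta)=\mathcal T^\flat(t)+o(1)$, while $\mathcal G(t+\mathrm i\eta)$ and $G^{[i]}(t+\mathrm i\eta)$ are $O(1)$. By (8.3), the matrices $I+\mathcal T^\flat(t)J(t)$ and $I+T_i^\flat(t)J(t)$ have uniformly bounded inverses for large $n$. For the latter matrix this argument uses only $\mathcal C_i$. So $N_i^\flat$ and $F_i^\flat$ are bounded on $\mathcal C_i$.

The determinants of these matrices are positive at $t=2$, because $J(2)$ is positive definite. They do not vanish on $[\rho,2]$. By (8.5),
$$\mathfrak d^\flat\ge c>0\quad\text{on }\mathcal A.\tag{8.10}$$
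It follows that $\|\Omega-\Omega^\flat\|\le C\|\Gamma-\Gamma^\flat\|+o(1)\|\Gamma^\flat\|$ on $\mathcal A$. Combining (8.4), (8.8) and (8.9), we get
$$n\mathbb E[\mathcal K;\mathcal L]=n\mathbb E[\mathcal K^\flat;\mathcal A]+o(1).\tag{8.11}$$

We can now prove the first assertion of Lemma 6.1. On $\mathcal A$, (8.3) gives $\mathcal B(\zeta)=(I+\rho\mathcal T^\flat(\rho))^{-1}\mathcal T^\flat(\rho)+o(1)$. Its norm is at most $C/(1+\rho C)+o(1)$. Since $\mathbb P(\mathcal A)\ge1-2\delta_L-o(1)$, we have $a,b<1/\rho$ with probability at least $1-2\delta_L$. Now let $L\to\infty$.

### 8.3. Positivity

By (8.7) and (8.11), it remains to show, for fixed $L$, that
$$\liminf_nn\mathbb E[\mathcal K^\flat;\mathcal A]\ge0.\tag{8.12}$$
We drop the superscript $\flat$. All matrices are now real, and $\Gamma=D_1'D_2$ with $D_i=M(\rho)^{1/2}V_i$. Denote the columns of $D_i$ by $D_{i\alpha}$, $\alpha=1,2$.

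Let $\vartheta$ be the second largest modulus among the four entries of $\Gamma$. Lemma 8.1(ii) gives $n\mathbb E[\|\Gamma\|^2\vartheta^2;\mathcal L]\to0$. By (8.9) and the Cauchy–Schwarz inequality,
$$n\mathbb E[\|\Gamma\|^2\vartheta;\mathcal L]\to0.\tag{8.13}$$

For $\alpha,\beta\in\{1,2\}$, set
$$\chi_{\alpha\beta}=(N_1)_{\alpha\alpha}(N_2)_{\beta\beta}\Gamma_{\alpha\beta}^2,\qquad\kappa_{\alpha\beta}=(F_1)_{\alpha\alpha}(F_2)_{\beta\beta}\Gamma_{\alpha\beta}^2,$$
$$\Psi(s)=\operatorname{tr}(F_1\Gamma F_2\Gamma')+\sum_{\alpha,\beta}\kappa_{\alpha\beta}\big[(1-s\chi_{\alpha\beta})^{-2}-1\big].$$
If $\Gamma_{\alpha\beta}$ is the only nonzero entry of $\Gamma$, then $\mathfrak d=1-\chi_{\alpha\beta}$, $\Omega=\Gamma/\mathfrak d$ and $\mathcal K=\Psi(1)$.

In general, let $\mathcal A'=\mathcal A\cap\{\vartheta\le\delta\}$ for a small constant $\delta$. On $\mathcal A'$, setting the three smaller entries of $\Gamma$ to zero changes $\mathfrak d$ by $O(\vartheta)$. By (8.10), all $\chi_{\alpha\beta}$ therefore lie in a fixed interval $[-C,1-c]$. Since $\Omega-\Gamma$ vanishes to third order in $\Gamma$, the same operation changes $\mathcal K-\operatorname{tr}(F_1\Gamma F_2\Gamma')$ by $O(\|\Gamma\|^2\vartheta)$. Hence
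$$\mathcal K=\Psi(1)+O(\|\Gamma\|^2\vartheta)\quad\text{on }\mathcal A'.$$

Define $\Phi_n(s)=n\mathbb E[\Psi(s);\mathcal A']$. On $\mathcal A$ we have $|\mathcal K|\le C\|\Gamma\|^2$, so (8.13) gives
$$n\mathbb E[\mathcal K;\mathcal A]=\Phi_n(1)+o(1).$$
By (8.9) and the bound on the $\chi_{\alpha\beta}$, the functions $\Phi_n$ are analytic and uniformly bounded on a fixed convex complex neighborhood of $[0,1]$.

Consider the $m$th Taylor coefficient of $\Phi_n$ at zero, for fixed $m$. Its integrand is $O(\|\Gamma\|^2)$ on $\mathcal C_1\cap\mathcal C_2$. By (8.8), (8.9) and (8.13), replacing $\mathcal A'$ by $\mathcal C_1\cap\mathcal C_2$ changes the coefficient by $o(1)$. After this replacement we use that observations 1 and 2 are i.i.d. given $\mathcal F$. For $m=0$ the coefficient becomes
$$n\,\mathbb E\,\big\|\mathbb E[1_{\mathcal C_1}D_1F_1D_1'\mid\mathcal F]\big\|_2^2\ge0 .$$
For $m\ge1$ it becomes
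$$(m+1)\,n\,\mathbb E\,\Big\|\mathbb E\Big[1_{\mathcal C_1}\sum_\alpha(F_1)_{\alpha\alpha}(N_1)_{\alpha\alpha}^m\,D_{1\alpha}^{\otimes(2m+2)}\,\Big|\,\mathcal F\Big]\Big\|_2^2\ge0 .$$

By Montel's theorem, every subsequence of $\Phi_n$ has a further subsequence converging to a function $\Phi$ that is analytic near $[0,1]$. The Taylor coefficients of $\Phi$ at zero are nonnegative. By Pringsheim's theorem, a power series with nonnegative coefficients and finite radius of convergence is singular at the positive point of its circle of convergence. The radius of convergence of $\Phi$ therefore exceeds one, and $\Phi(1)\ge0$.

This proves (8.12). Letting $L\to\infty$ in (8.7) completes the proof of Lemma 6.1. $\square$

## Appendix A. Proof of Lemma 8.1

Let $\Sigma=\mathbb E[\hat V_1\hat V_1'\mid\mathcal F]$, so that $\operatorname{tr}\Sigma\le1$. We first prove
$$\mathbb E\operatorname{tr}\Sigma^3\le Cn^{-2}.\tag{A.1}$$

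The matrix $\Sigma$ is block diagonal, and it suffices to treat its $x$-block. Adjoin three fresh copies of $x_1$ to the $n-2$ observations in $\mathcal F$. In this proof we label the fresh copies $1,2,3$. Let $P$ be the projection onto the row space of the resulting $p\times(n+1)$ matrix.

Let $u_1,u_2,u_3$ be the fresh vectors multiplied by the $x$-block of $S_0^{-1/2}$, and put $B=I_3+(u_i'u_j)$. Then $B^{-1}=I_3-(P_{ij})_{i,j\le3}$. The quantity to be bounded is the expectation of
$$\mathfrak t=\frac{B_{12}B_{23}B_{31}}{(B_{11}B_{22}B_{33})^2}.$$

Put $m_i=1-P_{ii}>0$ and $\mathfrak m=m_1m_2m_3$. For $\{i,j,l\}=\{1,2,3\}$, put $\pi_l=P_{ij}/\sqrt{m_im_j}$. The correlation matrix associated with $B^{-1}$ has determinant
$$\Delta=1-\pi_1^2-\pi_2^2-\pi_3^2-2\pi_1\pi_2\pi_3,\qquad0<\Delta\le1-\pi_l^2\quad(l=1,2,3).$$
Cramer's rule gives
$$\mathfrak t=\mathfrak m\,\frac{\Delta^3}{\prod_l(1-\pi_l^2)^2}\,(\pi_1+\pi_2\pi_3)(\pi_2+\pi_1\pi_3)(\pi_3+\pi_1\pi_2).$$
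Also $P_{12}P_{23}P_{31}=\mathfrak m\pi_1\pi_2\pi_3$. We claim that
$$|\mathfrak t-P_{12}P_{23}P_{31}|\le C\mathfrak m\sum_{i<j}\pi_i^2\pi_j^2.\tag{A.2}$$

Assume $|\pi_1|\ge|\pi_2|\ge|\pi_3|$. If $|\pi_2|\ge1/2$, then (A.2) follows from $|\mathfrak t|\le(B_{11}B_{22}B_{33})^{-1}\le\mathfrak m$. If $|\pi_2|<1/2$, the fraction in the formula for $\mathfrak t$ is bounded and equals $1+O(\pi_1^2)$. The product after it is $\pi_1\pi_2\pi_3+O(\pi_1^2\pi_2^2)$. This proves (A.2).

Now $\mathfrak m\pi_1^2\pi_2^2=P_{13}^2P_{23}^2/m_3$, and $\sum_{i\ne3}P_{i3}^2=P_{33}m_3$. By exchangeability, the right side of (A.2) has expectation $O(n^{-2})$. The sum of $P_{ij}P_{jl}P_{li}$ over distinct indices is $\operatorname{tr}(P-\operatorname{diag}P)^3=O(n)$. Hence $\mathbb EP_{12}P_{23}P_{31}=O(n^{-2})$ as well, and (A.1) follows.

For (i), put $\Sigma_{\mathcal E}=\mathbb E[1_{\mathcal E}M^*\hat V_1\hat V_1'M\mid\mathcal F]\le M^*\Sigma M$. Hölder's inequality for Schatten norms gives
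$$\operatorname{tr}(\Sigma_{\mathcal E}\Sigma)\le\|\Sigma_{\mathcal E}\|_1^{1/2}\|\Sigma_{\mathcal E}\|_3^{1/2}\|\Sigma\|_3\le(\operatorname{tr}\Sigma_{\mathcal E})^{1/2}(\operatorname{tr}\Sigma^3)^{1/2}.$$
Take expectations, and use the Cauchy–Schwarz inequality and (A.1).

For (ii), suppose by symmetry that the two entries lie in different columns. They are then independent given $\mathcal F$ and $Z_1$, and $\mathbb E[|\tilde\omega|^2\mid\mathcal F,Z_1]\le\|\Sigma\|$. Since $\operatorname{tr}\Sigma^2\le(\operatorname{tr}\Sigma^3)^{1/2}$,
$$\mathbb E|\omega\tilde\omega|^2\le\mathbb E\big[\|\Sigma\|\operatorname{tr}\Sigma^2\big]\le\mathbb E(\operatorname{tr}\Sigma^3)^{5/6}\le Cn^{-5/3}.$$

For (iii), we have $\mathbb E\operatorname{tr}\Sigma^2\le C/n$, and
$$\mathbb E\|\Pi\hat V_1\|_2^2=\mathbb E\operatorname{tr}(\Pi\Sigma)\le\big(\mathbb E\operatorname{rank}\Pi\cdot\mathbb E\operatorname{tr}\Sigma^2\big)^{1/2}.\qquad\square$$
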